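# From local to global monotonic embedding of data sets in Euclidean spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a set of $n$ elements with a dissimilarity $\mu$, and suppose that each subset of $m$ elements is isometrically embeddable in a Euclidean space, where $3\le m<n$. This paper proves that the whole set becomes isometrically embeddable when $\mu$ is replaced by $\mu^p$, provided that $0<p\le m/(30000\,n)$ or $0<p\le 1-1000(n-m)/n$. No exponent greater than $(m+1)/(n+1)$ works for all such sets. Thus both the best exponent and its distance from 1 are determined up to absolute constants. As a consequence, we characterize, up to absolute constants, the possible rates at which the critical exponent of a data space decreases with the number of items, whenever this exponent is positive and finite for triples.

*Keywords:* Monotonic embedding; Locally Euclidean sets; Negative type; Generalized roundness; Pivoted Cholesky factorization

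## 1. Introduction

A finite set with a dissimilarity $\mu$ can be represented exactly in a Euclidean space once $\mu$ has been raised to a sufficiently small power. Courrieu (2002) based an incremental embedding algorithm on this fact, and computed the largest admissible exponent $\alpha(S)$ for several kinds of data sets $S$. In his experiments, $\alpha(S)$ falls as $S$ grows, at a rate which depends on the kind of data. This matters for an incremental method, since every coordinate must be recomputed when a new item forces the exponent down. Hence the following question: if an exponent is valid for all samples of $m$ items of a data space, by how much must it be reduced to be valid for $n$ items?

After normalization, this is a local to global problem in distance geometry. Let $P(m,n)$ be the largest $p$ such that $\mu^p$ is Euclidean on every set of $n$ elements whose subsets of $m$ elements are all Euclidean for $\mu$.

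For $m=3$, the hypothesis says that $\mu$ is a metric, and this case has a long history. Blumenthal (1936) showed that the exponent $1/2$ works for four points. Deza and Maehara (1990) proved that $P(3,n)\ge 0.72/n$, which is the right order, and conjectured the exact value (see also Faver et al., 2012; Weston, 1995). To our knowledge, no lower bound on $P(m,n)$ whose order improves with $m$ has been published, even for $m=n-1$.

Related results answer different questions. Menger (1931) showed that embeddability in $R^k$ is decided by subsets of $k+3$ points, but here the dimension is unrestricted. The exponent bounds of Li and Weston (2010) involve the ratio of the extreme distances. Arora et al. (2012) and Charikar, Makarychev and Makarychev (2010) studied the distortion of locally embeddable metrics, whereas an exact embedding is required here.

We prove that, for all $3\le m<n$,

$$\max\left\{\frac{m}{30000\,n},\;1-1000\,\frac{n-m}{n}\right\}\;\le\;P(m,n)\;\le\;\frac{m+1}{n+1}.$$

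So $P(m,n)$ has order $m/n$, and $1-P(m,n)$ has order $1-m/n$. For instance, if every half of a large set is Euclidean, then one absolute exponent makes the whole set Euclidean. The bounds do not depend on the range of the dissimilarities, and they lose no logarithmic factor. The constants have not been optimized, and for small $m$ the constant of Deza and Maehara is better.

The difficulty is that the distances may occupy arbitrarily many scales, so that errors cannot be added scale by scale. Instead, we run an incomplete Cholesky factorization on suitably chosen landmarks. This gives a part which is globally Euclidean, and a residual whose squared correlations have small row sums. We then show that the power transform turns the residual into a positive semidefinite matrix.

Several ingredients have antecedents. Landmarks and Cholesky factors are the basis of Courrieu's algorithm. Greedy pivoting is standard in kernel approximation (Smola & Schölkopf, 2000), and the reduction of correlations by conditioning is the idea of Barak, Raghavendra and Steurer (2011). FitzGerald and Horn (1977) studied entrywise powers by splitting off a Schur complement. The first landmarks in Section 6 form a density net in the sense of Chan, Dinitz and Gupta (2006). That section also cancels closest pairs of opposite signs, in the spirit of the known arguments for $m=3$; see Ottolini and Steinerberger (2023) for this greedy matching with concave costs.

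## 2. Conventions and background

### 2.1. Notations

A prime denotes transposition, $I$ is the identity matrix, and $\|v\|$ is the Euclidean norm. The vector $|v|$ has coordinates $|v_i|$, and $1_a$ is the coordinate vector of index $a$. For a matrix $A$ with non-negative entries, $A^{(p)}=[A_{ij}^p]$ is its entrywise power.

### 2.2. Definitions

A *dissimilarity* on a set $S$ is a symmetric real function $\mu$ on $S\times S$ which is zero on the diagonal and strictly positive elsewhere. We always write $D=[\mu_{ij}^2]$.

A finite set $(S,\mu)$ is *Euclidean* if it is isometric to a subset of some Euclidean space. It is *$m$-locally Euclidean* if all its subsets of at most $m$ elements are Euclidean. For $m\ge3$, this implies the triangle inequality.

A symmetric matrix $A$ is *almost negative definite* if $v'Av\le0$ whenever $\sum_i v_i=0$. It is *$s$-locally positive* if all its principal submatrices of order at most $s$ are positive semidefinite. By Schur's product theorem, an entrywise product of $s$-locally positive matrices is $s$-locally positive.

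### 2.3. Known results

**Theorem 1** (Schoenberg, 1937, 1938). *A finite set $(S,\mu)$ is Euclidean if and only if $D$ is almost negative definite. In that case, $(S,\mu^p)$ is Euclidean for $0<p\le 1$. Moreover, for any points $z_i$ of a Euclidean space and any $t\ge0$, the matrix $[\exp(-t\|z_i-z_j\|^2)]$ is positive semidefinite.*

Consequently, there is $\alpha(S)\in(0,\infty]$ such that, for real $p>0$, the set $(S,\mu^p)$ is Euclidean exactly when $p\le\alpha(S)$. For a metric, $2\alpha(S)$ is called the generalized roundness, or the supremal negative type. The number $P(m,n)$ is the infimum of $\alpha(S)$ over all $m$-locally Euclidean sets of $n$ elements.

**Theorem 2** (Deza & Maehara, 1990). *If $\mu$ is a metric on a set $S$ of $n$ elements and $0<p\le0.72/n$, then $(S,\mu^p)$ is Euclidean.*

The next lemma is a known averaging argument (see Blekherman, Dey, Molinaro, & Sun, 2022).

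**Lemma 1.** *Let $A$ be an $s$-locally positive matrix of order $N$, with $s\ge2$. Then, for every vector $v$,*

$$v'Av\ge-\frac{\max(N-s,0)}{s-1}\sum_iA_{ii}v_i^2 .$$

**Proof.** We may assume $N>s$. Averaging the quadratic form over all index sets of size $s$ gives

$$\frac sN\sum_iA_{ii}v_i^2+\frac{s(s-1)}{N(N-1)}\sum_{i\ne j}A_{ij}v_iv_j\ge0,$$

which rearranges to the stated inequality. □

## 3. Sets with two distances

The upper bound comes from a rescaled version of the classical complete bipartite example. Put

$$\eta_n=\frac12\left(\frac1{\lfloor n/2\rfloor}+\frac1{\lceil n/2\rceil}\right),\qquad\text{so that}\qquad \frac2n\le\eta_n\le\frac{2n}{n^2-1}.$$

**Lemma 2.** *Let $S$ consist of two classes of $k\ge1$ and $l\ge1$ elements. Let $\mu^2=1$ for distinct elements of the same class, and $\mu^2=1-\eta$ for elements of different classes, where $0<\eta<1$. Then $S$ is Euclidean if and only if $\eta\le\frac12(1/k+1/l)$.*

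**Proof.** If $v$ has sum $t$ on the first class and $-t$ on the second, then $-v'Dv=\|v\|^2-2\eta t^2$. For fixed $t$, the minimum of $\|v\|^2$ is $t^2(1/k+1/l)$. □

**Lemma 3.** *For $3\le m<n$, one has $P(m,n)\le(m+1)/(n+1)$.*

**Proof.** Take classes of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, and $\eta=2/m$. Subsets of one class are equilateral, so Lemma 2 shows that this set is $m$-locally Euclidean. If $p\le1$ and $\mu^p$ is Euclidean, the same lemma gives

$$p\eta\le1-(1-\eta)^p\le\eta_n .$$

Hence $p\le mn/(n^2-1)\le(m+1)/(n+1)<1$. Exponents greater than 1 are then excluded by Theorem 1. □

## 4. Incomplete Cholesky factorization of a locally Euclidean set

In this section, $(S,\mu)$ is $m$-locally Euclidean, and $0<p<1$.

### 4.1. Landmarks and residuals

Let $L\subset S$ be a set of landmarks, with $1\le|L|\le m-2$, and put $s=m-|L|$. Fix a Euclidean realization of $L$, and let $E$ be its affine hull.

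Any set of at most $m$ elements which contains $L$ can be realized in $E\times R^m$, with the landmarks at their fixed positions in $E\times\{0\}$. Write $(z_i,\zeta_i)$ for the position of the element $i$. The projection $z_i$ and the squared height $\nu_i=\|\zeta_i\|^2$ are determined by the distances from $i$ to the landmarks. The number $R_{ij}=\zeta_i\cdot\zeta_j$ is then determined by

$$D_{ij}=F_{ij}-2R_{ij},\qquad F_{ij}=\|z_i-z_j\|^2+\nu_i+\nu_j. \tag{1}$$

Thus $z_i$, $\nu_i$ and $R_{ij}$ are defined on the whole of $S$, independently of the realizations used, and (1) holds for all $i,j$, including $i=j$. The following properties are read from these realizations.

(a) The matrix $R$ is $s$-locally positive, and $R_{ii}=\nu_i$. In particular, $R_{ij}^2\le\nu_i\nu_j$.

(b) One has $\nu_i\le D_{il}$ for every $l\in L$.

(c) If $\nu_i>0$, then adding $i$ to the landmarks replaces each $\nu_j$ by $\nu_j-R_{ij}^2/\nu_i\ge0$.

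Let $V=\{i:\nu_i>0\}\subset S\setminus L$. For $i,j\in V$, define

$$\rho_{ij}=\frac{R_{ij}}{\sqrt{\nu_i\nu_j}},\qquad w_{ij}=\frac{2\sqrt{\nu_i\nu_j}}{F_{ij}},\qquad u_{ij}=\rho_{ij}w_{ij}=\frac{2R_{ij}}{F_{ij}} .$$

These three matrices have unit diagonal, and

$$0<w_{ij}\le1,\qquad |u_{ij}|\le w_{ij},\qquad D_{ij}=F_{ij}(1-u_{ij})\le2F_{ij}. \tag{2}$$

Finally, define the matrix $H$ on $V\times V$ by

$$H_{ij}=w_{ij}^{-p}\left(1-(1-u_{ij})^p\right).$$

**Lemma 4.** *The matrix $w^{(a)}$ is positive semidefinite for every $a>0$. If $H$ is positive semidefinite, or if $V$ is empty, then $(S,\mu^p)$ is Euclidean.*

**Proof.** By (1) and Theorem 1, the matrix $[\exp(-tF_{ij})]$ is positive semidefinite for $t\ge0$. Up to positive constant factors, the functions $x^{-a}$ and $x^p$ are equal to

$$\int_0^\infty e^{-tx}t^{a-1}\,dt\qquad\text{and}\qquad\int_0^\infty(1-e^{-tx})\,t^{-1-p}\,dt .$$

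The first formula shows that $[F_{ij}^{-a}]_{i,j\in V}$, and hence $w^{(a)}$, is positive semidefinite. The second shows that $F^{(p)}$ is almost negative definite on $S$.

By (a), the matrix $F^{(p)}-D^{(p)}$ vanishes outside $V\times V$. On $V\times V$, its entries are $(2\nu_i)^{p/2}H_{ij}(2\nu_j)^{p/2}$. Under the hypothesis, it is therefore positive semidefinite. So $D^{(p)}$ is almost negative definite, and Theorem 1 applies. □

We shall use the binomial expansion $1-(1-u)^p=\sum_{k\ge1}c_ku^k$, valid for $|u|\le1$, in which

$$c_k=\frac pk\,t_k,\qquad t_k=\prod_{j=1}^{k-1}\left(1-\frac pj\right)=\sum_{j\ge k}c_j. \tag{3}$$

The last equality holds because $t_k-t_{k+1}=c_k$ and $t_k\to0$. The sequences $c_k$ and $kc_k$ are positive and decreasing, with $kc_k\le p$ and $\sum_k c_k=1$. We obtain

$$H=\sum_{k\ge1}c_kK_k,\qquad K_k=[u_{ij}^kw_{ij}^{-p}]=[\rho_{ij}^kw_{ij}^{k-p}]. \tag{4}$$

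By (a), Lemma 4 and Schur's theorem, the matrix $u$ and all the matrices $K_k$ are $s$-locally positive, with unit diagonal.

### 4.2. Choice of the pivots

**Lemma 5.** *Let $L_0$ be a non-empty set of landmarks, and let $\theta$ and $\sigma_j$, $j\in S$, be strictly positive numbers. Suppose that the squared heights relative to $L_0$ satisfy $\sum_j\nu_j/\sigma_j\le M$, and that $|L_0|+M/\theta\le m-2$. Then there is $L\supset L_0$, with $|L|\le|L_0|+M/\theta$, relative to which*

$$\sum_{j\in V}u_{ij}^2\,\frac{D_{ij}}{\sigma_j}\le8\theta\qquad\text{for every } i\in V. \tag{5}$$

**Proof.** As long as some $i\in V$ satisfies $\sum_{j\in V}\rho_{ij}^2\nu_j/\sigma_j\ge\theta$, add this element to the landmarks and recompute the residuals. By (c), each addition lowers the non-negative quantity $\sum_j\nu_j/\sigma_j$ by at least $\theta$. There are therefore at most $M/\theta$ additions, and the number of landmarks never exceeds $m-2$.

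At the end, $\sum_{j\in V}\rho_{ij}^2\nu_j/\sigma_j<\theta$ for all $i\in V$. Since $\nu_i\le F_{ij}$ and $D_{ij}\le2F_{ij}$,

$$u_{ij}^2D_{ij}=4\rho_{ij}^2\nu_j\,\frac{\nu_i}{F_{ij}}\,\frac{D_{ij}}{F_{ij}}\le8\rho_{ij}^2\nu_j,$$

which gives (5). □

## 5. Global embedding from very large subsets

When $m$ is close to $n$, there are enough landmarks to keep all the off-diagonal entries of $u$ away from 1. The tail of the series (4) is then diagonally dominant.

**Lemma 6.** *Let $(S,\mu)$ be an $m$-locally Euclidean set of $n$ elements, with $3\le m<n$. If $0<p\le1-1000(n-m)/n$, then $(S,\mu^p)$ is Euclidean.*

**Proof.** The hypothesis implies $n>1000$ and $m>0.999\,n$.

*Step 1.* Let $\sigma_j=\min_{i\ne j}D_{ij}$. In a minimum spanning tree of $S$, each element is adjacent to one of its nearest neighbours. Colour this tree properly with two colours, and let $L_0$ be a colour class of size at most $n/2$. By (b), $\nu_j\le\sigma_j$ for all $j$, and $\nu_j=0$ on $L_0$.

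Apply Lemma 5 with $M=n-|L_0|$ and $\theta=2$. This is allowed because $|L_0|+M/2\le3n/4\le m-2$. We obtain $|L|\le3n/4$ and

$$\sum_{j\in V,\ j\ne i}u_{ij}^2\le16\qquad(i\in V).$$

The heights have not increased, so $|R_{ij}|\le\sqrt{\sigma_i\sigma_j}\le D_{ij}$ for $i\ne j$. Using $u_{ij}=2R_{ij}/(D_{ij}+2R_{ij})$ and (2), we get $-1\le u_{ij}\le2/3$ for $i\ne j$.

*Step 2.* Write $H=H_1+H_2$, where $H_2=\sum_{k\ge96}c_kK_k$. For $-1\le u\le2/3$,

$$\Big|\sum_{k\ge96}c_ku^k\Big|\le3c_{96}|u|^{96}.$$

This follows from a geometric series if $u\ge0$, and from the alternating series estimate if $u<0$. Since $|u_{ij}|w_{ij}^{-p}\le1$, each off-diagonal entry of $H_2$ has absolute value at most $3c_{96}u_{ij}^2$. The sum of these absolute values in any row is at most $48c_{96}$.

The diagonal entries of $H_2$ equal $t_{96}\ge96c_{96}$. By Gerschgorin's theorem and (3), the least eigenvalue of $H_2$ is at least

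$$\frac{t_{96}}2\ge\frac{1-p}2\prod_{j=2}^{95}\left(1-\frac1j\right)=\frac{1-p}{190}.$$

*Step 3.* The matrix $H_1$ is $s$-locally positive, and its diagonal entries are at most 1. Moreover, $|V|-s\le n-m$ and $s-1\ge0.249\,n-1\ge n/5$. By Lemma 1, the least eigenvalue of $H_1$ is at least $-5(n-m)/n$.

Since $1-p\ge950(n-m)/n$, the matrix $H$ is positive semidefinite, and Lemma 4 applies. □

## 6. Global embedding from subsets of any size

With fewer landmarks, tight clusters can remain, and $H$ can be arbitrarily close to a singular matrix. Diagonal dominance is then unavailable. The next lemma replaces it by a comparison in which two nearby coordinates of opposite signs are treated together.

**Lemma 7.** *In the setting of Section 4.1, let $|S|=n$ and $s\ge4$. Suppose that $\sum_{j\in V}u_{ij}^2\le\Lambda$ for all $i\in V$, where $\Lambda\ge1$. If*

$$p\,(40\Lambda+20n/s)\le1,$$

*then $H$ is positive semidefinite.*

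**Proof.** Note that $p\le1/40$. Put $\delta_{ij}=1-u_{ij}$ and $U=[u_{ij}^2]$. On any three indices, each of $u$ and $w$ is a Gram matrix of unit vectors. Since also $1-w_{ab}\le\delta_{ab}$, we have, for all $a,b,c\in V$,

$$\sqrt{\delta_{ac}}\le\sqrt{\delta_{ab}}+\sqrt{\delta_{bc}},\qquad|u_{ac}-u_{bc}|\le\sqrt{2\delta_{ab}},\qquad|w_{ac}-w_{bc}|\le\sqrt{2\delta_{ab}}. \tag{6}$$

Split $H$ as $A+T+B$, where

$$A=c_1K_1+c_2K_2,\qquad T_{ij}=\max(0,\,2^{-p}-\delta_{ij}^p),\qquad B=H-A-T .$$

Fix a vector $y\in R^V$. We show that $y'Hy\ge0$.

*Step 1. Decomposition of $y$.* Start with $y$ as the current vector. Among the pairs $(a,b)$ for which the current coordinate is positive at $a$ and negative at $b$, choose one which minimizes $\delta_{ab}$. If $\delta_{ab}<1/2$, subtract $\lambda(1_a-1_b)$, where $\lambda$ is the smaller absolute value of the two coordinates. Repeat until no such pair with $\delta_{ab}<1/2$ is left. Then remove the remaining non-zero coordinates one at a time.

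Each operation cancels at least one coordinate and reverses no sign. We obtain

$$y=\sum_{e=1}^N\lambda_e\xi_e,\qquad\lambda_e>0,\qquad N\le n,$$

where each $\xi_e$ is either a *pair* $1_a-1_b$ or a *singleton* $\pm1_a$. Every non-zero coordinate of $\xi_e$ has the sign of the same coordinate of $y$.

Put $r_e=\delta_{ab}^p$ for a pair, and $r_e=2^{-p}\ge1/2$ for a singleton. The set of available pairs only shrinks during the process, so $r_1\le\dots\le r_N$. Define

$$v_t=\sum_{e:\ r_e>t}\lambda_e|\xi_e|,\qquad G=\int_0^\infty\|v_t\|^2\,dt .$$

Since the vectors $|\xi_e|$ are non-negative,

$$G\ge\sum_e\lambda_e^2r_e. \tag{7}$$

*Step 2. The matrix $A$.* Any $\lfloor s/2\rfloor$ of the vectors $\xi_e$ involve at most $s$ indices. Hence the matrix $[\xi_e'A\xi_f]_{e,f}$ is $\lfloor s/2\rfloor$-locally positive.

For a singleton, $\xi_e'A\xi_e=c_1+c_2\le3p/2\le4pr_e$. For a pair, $u_{ab}>0$, so $(K_k)_{ab}\ge u_{ab}^k\ge1-k\delta_{ab}$, and

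$$\xi_e'A\xi_e\le2(c_1+2c_2)\delta_{ab}\le4pr_e .$$

As $\lfloor s/2\rfloor-1\ge s/5$ for $s\ge4$, Lemma 1 and (7) give

$$y'Ay\ge-20p\,\frac ns\,G. \tag{8}$$

*Step 3. The matrix $T$.* Let $e\le f$, let $c$ belong to the support of $\xi_f$, and let $\epsilon_c$ be the sign of $y_c$. We claim that

$$\epsilon_c(T\xi_e)_c\ge r_e\big((I-8pU)|\xi_e|\big)_c. \tag{9}$$

Suppose first that $\xi_e$ is a singleton at $a$, so that $\xi_f$ is a singleton too. If $c=a$, the left side of (9) is $r_e$. If $c\ne a$, it is non-negative: either the two signs agree, or $\delta_{ac}\ge1/2$ and $T_{ac}=0$. So (9) holds.

Suppose now that $\xi_e=1_a-1_b$. By symmetry, assume $\epsilon_c=1$. Then $c\ne b$, and the left side is $T_{ac}-T_{bc}$. It equals $r_e$ if $c=a$. It is non-negative if $\delta_{bc}\ge1/2$.

In the remaining case, $c\neq a$ and $u_{bc}^2>1/4$. The pair $(c,b)$ was available when $(a,b)$ was chosen, so $\delta_{bc}\ge\delta_{ab}$. By (6) and the concavity of $x^{2p}$,

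$$T_{bc}-T_{ac}\le\left(\sqrt{\delta_{ab}}+\sqrt{\delta_{bc}}\right)^{2p}-\delta_{bc}^p\le(4^p-1)\,\delta_{ab}^p .$$

This is the usual three-point inequality for powers of a metric (Durand-Cartagena & Tyson, 2025, Lemma 2.10). Since $4^p-1\le2p$, the last expression is at most $8pr_eu_{bc}^2$. This proves (9).

*Step 4. The matrix $B$.* We have $B_{ij}=\psi(u_{ij},w_{ij})$, where

$$\psi(u,w)=w^{-p}\phi(u)-\max\big(0,\,2^{-p}-(1-u)^p\big),\qquad\phi(u)=\sum_{k\ge3}c_ku^k .$$

The function $\psi$ is continuous on the convex region $|u|\le w$, $0<w\le1$.

For $-1\le u\le1/2$, the geometric and alternating series estimates give $|d\phi/du|\le2pu^2$, and hence $|\phi(u)|\le p|u|^3$. In this range $\psi=w^{-p}\phi(u)$, so

$$|\psi|\le p|u|^{3-p},\qquad|\partial_u\psi|\le2p,\qquad|\partial_w\psi|\le p^2 .$$

For $1/2\le u<1$, we have

$$\psi=(w^{-p}-1)\phi(u)+(1-2^{-p})-c_1u-c_2u^2 .$$

Here $0\le\phi\le1$ and $0\le d\phi/du\le p/(1-u)$, while

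$$0\le w^{-p}-1\le p(1/w-1)\le2p(1-u)\le p .$$

It follows that $|\psi|\le2p\le16pu^3$, that $|\partial_u\psi|\le2p$, and that $|\partial_w\psi|\le2^{1+p}p\le3p$.

On the whole region, we conclude that

$$|\psi(u,w)|\le16p|u|^{3-p},\qquad|\psi(u,w)-\psi(\tilde u,\tilde w)|\le2p|u-\tilde u|+3p|w-\tilde w|. \tag{10}$$

Put $\kappa=\max(|u_{ac}|,|u_{bc}|)\le1$. By (6) and (10), the difference $|B_{ac}-B_{bc}|$ is bounded both by $8p\sqrt{\delta_{ab}}$ and by $32p\kappa^{3-p}$. Take the geometric mean of these two bounds, with weights $2p$ and $1-2p$. Since $(3-p)(1-2p)\ge2$, this gives

$$|B_{ac}-B_{bc}|\le32p\,\delta_{ab}^p\,(u_{ac}^2+u_{bc}^2).$$

Also, $|B_{ac}|\le16pu_{ac}^2\le32p\,2^{-p}u_{ac}^2$. Therefore, for pairs as well as singletons, and for every $c\in V$,

$$|(B\xi_e)_c|\le32p\,r_e\,(U|\xi_e|)_c. \tag{11}$$

*Step 5. Summation.* Combine (9) and (11), and sum over the support of $\xi_f$. For $e\le f$, we get

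$$\xi_f'(T+B)\xi_e\ge\min(r_e,r_f)\,|\xi_f|'(I-40pU)|\xi_e| .$$

Both sides are symmetric in $e$ and $f$, so this holds for all $e,f$. The largest eigenvalue of $U$ is at most $\Lambda$, by Gerschgorin's theorem. Multiplying by $\lambda_e\lambda_f$ and summing, we obtain

$$y'(T+B)y\ge\int_0^\infty v_t'(I-40pU)v_t\,dt\ge(1-40p\Lambda)\,G .$$

With (8), this yields $y'Hy\ge(1-40p\Lambda-20pn/s)\,G\ge0$. □

We can now prove the main result.

**Theorem 3.** *Let $3\le m<n$, and let $(S,\mu)$ be an $m$-locally Euclidean set of $n$ elements. Then $(S,\mu^p)$ is Euclidean whenever*

$$0<p\le\max\left\{\frac m{30000\,n},\;1-1000\,\frac{n-m}n\right\}.$$

*Conversely, there is such a set for which $(S,\mu^p)$ is not Euclidean for any $p>(m+1)/(n+1)$.*

**Proof.** In view of Lemma 6 and the example in Lemma 3, it remains to treat $0<p\le m/(30000\,n)$. For $m\le7$, this follows from Theorem 2. Assume $m\ge8$, and put $\Delta=\lceil4n/m\rceil$. Then $2\le\Delta\le n$ and $\Delta\le5n/m$.

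*Step 1.* For each $i\in S$, let $N_i$ consist of $i$ and its $\Delta-1$ nearest other elements, with ties broken arbitrarily. Put $\sigma_i=\max_{j\in N_i}D_{ij}>0$.

Examine the elements in order of increasing $\sigma_i$, and place $i$ in $L_0$ if $N_i$ is disjoint from the sets $N_l$ of all previously selected elements. Then $1\le|L_0|\le n/\Delta$. For each $j\in S$, there is $l\in L_0$ such that $N_l$ meets $N_j$ and $\sigma_l\le\sigma_j$. The triangle inequality and (b) give $\nu_j\le D_{jl}\le4\sigma_j$.

*Step 2.* Apply Lemma 5 with $M=4n$ and $\theta=4\Delta$. This is allowed because $2n/\Delta\le m/2\le m-2$. We obtain a set $L$ with $|L|\le m/2$, so $s\ge m/2\ge4$.

Let $i,j\in V$, with $j\notin N_i$. Then $D_{ij}\ge\sigma_i$, so all the $\Delta$ elements of $N_i$ lie within distance $2\mu_{ij}$ of $j$. Hence $\sigma_j\le4D_{ij}$. Using (5) for these indices $j$, and $u_{ij}^2\le1$ for the others, we get

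$$\sum_{j\in V}u_{ij}^2\le\Delta+4\cdot8\theta=129\Delta\le645\,\frac nm .$$

*Step 3.* With $\Lambda=645n/m$, we have $40\Lambda+20n/s\le25840\,n/m$. Lemma 7 shows that $H$ is positive semidefinite, and Lemma 4 completes the proof. □

## 7. Dependence of the exponent on the number of items

Let $(\Omega,\mu)$ be an infinite data space. For $n\ge3$, let $\alpha_n(\Omega)$ be the infimum of $\alpha(S)$ over its subsets of $n$ elements. This sequence is non-increasing. When $\alpha_m(\Omega)$ is positive and finite, Theorem 3 applies to the dissimilarity $\mu^{\alpha_m(\Omega)}$, and gives

$$\alpha_n(\Omega)\ge\frac m{30000\,n}\,\alpha_m(\Omega)\qquad(3\le m\le n). \tag{12}$$

In particular, the right side is a valid exponent for embedding any learning set of $n-1$ items together with any one further item. This is a quantitative form of Corollary 3 of Courrieu (2002). Some uniform hypothesis is needed for that conclusion: if $\mu(a,b)=1$, and if there are items $x$ with $\mu(x,a)=\mu(x,b)$ arbitrarily small, then no positive exponent embeds all the triples $\{a,b,x\}$.

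The next theorem shows that, up to constants, monotonicity and (12) are the only constraints on the sequence $\alpha_n(\Omega)$.

**Definition 1.** A sequence $(a_n)_{n\ge3}$ of strictly positive real numbers is *regular* if $a_n$ is non-increasing and $na_n$ is non-decreasing.

**Theorem 4.**

(i) *If $0<\alpha_3(\Omega)<\infty$, there is a regular sequence such that $a_n/30000\le\alpha_n(\Omega)\le a_n$ for all $n\ge3$.*

(ii) *For every regular sequence, there is a countable set $\Omega$ with a dissimilarity such that $a_n\le\alpha_n(\Omega)\le3a_n$ for all $n\ge3$.*

**Proof.** (i) By (12), all the numbers $\alpha_n(\Omega)$ are positive. Put $a_n=\max_{3\le m\le n}(m/n)\,\alpha_m(\Omega)$. Then $na_n$ is non-decreasing, and

$$a_{n+1}=\max\left\{\frac n{n+1}a_n,\ \alpha_{n+1}(\Omega)\right\}\le a_n .$$

The two inequalities follow from the definition and from (12).

(ii) Let $\Omega$ be the disjoint union of sets $S_N$, $N\ge3$, where $S_N$ has two classes of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$. Put $\mu=\exp(-1/(Na_N))$ between the two classes of $S_N$, and $\mu=1$ for all other pairs of distinct elements.

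Take a subset of $n$ elements, and let $p=a_n$. The matrix $[1-\mu_{ij}^{2p}]$ is block diagonal. Its block in $S_N$ is $I+\eta Z$, where $0<\eta\le2a_n/(Na_N)$, and $Z$ is the adjacency matrix of a complete bipartite graph on at most $\min(n,N)$ vertices. The least eigenvalue of $Z$ is at least $-\min(n,N)/2$. Regularity gives $a_n\min(n,N)\le Na_N$, so every block is positive semidefinite. Thus $D^{(p)}$ is almost negative definite, and $\alpha_n(\Omega)\ge a_n$.

Conversely, suppose that $(S_n,\mu^p)$ is Euclidean. Since $\eta_n\le9/(4n)\le3/4$, Lemma 2 gives

$$\frac{2p}{na_n}\le-\ln(1-\eta_n)\le2\eta_n\le\frac9{2n}.$$

Hence $p\le3a_n$. □

## 8. The case of city-block metrics

The order $m/n$ also governs embeddings in the spaces $R^k$ with the metric $\sum_i|x_i-y_i|$, the dimension being unrestricted.

**Corollary 1.** *Let $3\le m<n=|S|$, and suppose that every subset of $m$ elements of $(S,\mu)$ is isometrically embeddable in a city-block space. Then so is $(S,\mu^p)$, for $0<p\le m/(60000\,n)$. For some such set, this fails for every $p>2(m+1)/(n+1)$.*

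**Proof.** The square root of a finite city-block metric is Euclidean, and every finite Euclidean set embeds isometrically in a city-block space (Deza & Laurent, 1997). The first assertion follows by applying Theorem 3 to $\mu^{1/2}$.

The example of Lemma 3 satisfies the hypothesis. If its power $\mu^p$ is a city-block metric, then $\mu^{p/2}$ is Euclidean, so $p/2\le(m+1)/(n+1)$. □

## 9. Conclusion

For $3\le m<n$, passing from all samples of $m$ items to a set of $n$ items multiplies the admissible exponent, in the worst case, by a factor of order $m/n$. The relative loss is of order $(n-m)/n$. Up to constants, the critical exponent of a data space can therefore decrease no faster than the inverse of the number of items, and every regular rate occurs.

The exact value of $P(m,n)$ is not determined here. Taking $\eta=\eta_m$ in Section 3 gives the upper bound $\ln(1-\eta_n)/\ln(1-\eta_m)$, which for $m=3$ is the value conjectured by Deza and Maehara. It is natural to ask whether this bound is attained for every $m$.
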